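# A short proof of the consistency of the V/S test for random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lavancier (2008, [7]) extended the $V/S$ test of long memory to random fields and established its consistency. We give a simpler proof, valid in every dimension and for the same range of bandwidths. The variance estimator is written as an average of squared block sums, and only first moments of this average are computed. Under short memory, its convergence follows from the functional central limit theorem that the null hypothesis already contains. The assumption on fourth order cumulants is therefore superfluous.

## 1. Introduction

The memory of a stationary random field $X=(X_k)_{k\in\mathbb Z^d}$ shows in the size of its sums over a cube of side $n$. They are typically of order $n^{d/2}$ under short memory and larger under long memory. The modified $R/S$ test of Lo (1991, [8]) and the $V/S$ test of Giraitis et al. (2003, [5]) exploit this when $d=1$. Both divide a functional of the partial sums by a normalization built from Bartlett's estimator $\hat s_n^2$ of the long-run variance. Lavancier (2008, [7], Proposition 1) obtained the null law and the consistency of the $V/S$ test for all $d$.

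The main work in [7], which adapts [5], concerns $\hat s_n^2$. The effect of the empirical mean is expanded and bounded lag by lag. The variance of the estimator is then written as a fourfold lattice sum and split into a covariance part and a cumulant part. The latter requires an assumption of its own.

Both computations can be avoided. Since $\hat s_n$ is a Euclidean norm of block sums, one triangle inequality removes the empirical mean. Under short memory, the functional central limit theorem makes $K$ adjacent block sums asymptotically independent, so the average of their squares is concentrated when $K$ is large. Stationarity carries this over to the whole sample. No fourth moment is needed. Under long memory, Markov's inequality suffices.

The representation by blocks is classical, and is closely related to the overlapping batch means of Meketon and Schmeiser (1984, [9]). Two recent uses of it, both for $d=1$, are close to ours. Ben Hariz (2026, [1], Section 3.1) combines it with a first moment bound to prove that the $R/S$ test detects long memory in functions of Gaussian sequences. Our treatment of the alternative has the same plan. The preprint [12] (Appendix C.3) combines it with truncation to dispense with fourth moments. Consistency of related estimators was proved by Peligrad and Shao (1994, [10]) for mixing or associated sequences, and by Prause and Steland (2018, [11]) for $\varphi$-mixing fields. Our argument under the null hypothesis borrows two standard devices: averaging over translates, as in proofs of the ergodic theorem, and passing to a positive part, as in Scheffé's lemma.

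Section 2 recalls the hypotheses. Section 3 defines the statistic and proves the result. Remarks 1 and 2 settle two points of the formulation in [7] on which its validity depends.

## 2. Test hypotheses

Let $X$ be a strictly stationary real random field with finite variance and covariance function $r$. A weaker notion of stationarity is covered in Remark 3. For $t\in[0,1]^d$ and a finite set $R\subset\mathbb Z^d$, put
$$A_n(t)=\mathbb Z^d\cap\prod_{i=1}^d[1,\lfloor (n-1)t_i\rfloor+1],\qquad A_n=\{1,\dots,n\}^d,\qquad S(R)=\sum_{k\in R}(X_k-EX_0).$$

We write $\mathcal D$ for the Skorokhod space on $[0,1]^d$ (see [2]). Its elements are bounded and almost everywhere continuous. If $y_n\to y$ in $\mathcal D$, then the $y_n$ are uniformly bounded, $y_n(\mathbf 1)\to y(\mathbf 1)$ for $\mathbf 1=(1,\dots,1)$, and $y_n(t_n)\to y(t)$ whenever $t_n$ tends to a continuity point $t$ of $y$. For $y\in\mathcal D$, let
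$$y^0(t)=y(t)-t_1\cdots t_d\,y(\mathbf 1),\qquad \Phi(y)=\int_{[0,1]^d}y^0(t)^2\,dt-\Big(\int_{[0,1]^d}y^0(t)\,dt\Big)^2 .$$

The hypotheses of [7] are the following.

**H0: Short memory hypothesis.**

- **SM1.** $\sum_j|r(j)|<\infty$ and $\sigma^2:=\sum_j r(j)>0$.
- **SM2.** $S(A_n(\cdot))/(\sigma n^{d/2})$ converges in law in $\mathcal D$ to the Brownian sheet $B$, the centered Gaussian field with covariance $\prod_i s_i\wedge t_i$.
- **SM3.** The cumulants $c_4(i,j,k)=\operatorname{cum}(X_0,X_i,X_j,X_k)$ satisfy $\sup_i\sum_{j,k}|c_4(i,j,k)|<\infty$.

**H1: Long memory hypothesis.** For some $\gamma>d/2$ and some slowly varying function $L>0$:

- **LM1.** $S(A_n(\cdot))/(n^\gamma L(n))$ converges in law in $\mathcal D$ to a non-degenerate field $Y$.
- **LM2.** $\operatorname{Var}S(A_n)=O(n^{2\gamma}L(n)^2)$.

*Remark* 1. Non-degeneracy is not defined in [7]. The proof there needs $\Phi(Y)>0$ almost surely, and we give the term this meaning. It would not be enough for $Y$ to be random and nonzero. Take $X_k=\xi+\varepsilon_k$, with $\xi$ and the $\varepsilon_k$ independent standard Gaussian variables. Then $\gamma=d$ and $Y(t)=\xi\,t_1\cdots t_d$, but the statistic below is the same as for the white noise $\varepsilon$.

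## 3. The testing procedure

### 3.1. Test statistic

Let $\overline X_n$ be the empirical mean over $A_n$. For $j\in A_n$, let $S^*_{n,j}=\sum_{\mathbf 1\le k\le j}(X_k-\overline X_n)$, the order being coordinatewise. The empirical variance of these sums is
$$V_n=n^{-d}\sum_{j\in A_n}(S^*_{n,j})^2-\Big(n^{-d}\sum_{j\in A_n}S^*_{n,j}\Big)^2 .$$
Given an integer $q=q_n\in[1,n]$, Bartlett's estimator is
$$\hat s_n^2=\sum_{j\in\mathbb Z^d}\omega_{q,j}\,\hat r(j),\qquad \omega_{q,j}=\prod_{i=1}^d\Big(1-\frac{|j_i|}{q}\Big)_+,$$
where
$$\hat r(j)=n^{-d}\sum_{k:\ k,\,k+j\in A_n}(X_k-\overline X_n)(X_{k+j}-\overline X_n).\tag{3.1}$$
The $V/S$ statistic is $M_n=V_n/(n^d\hat s_n^2)$, with $M_n=\infty$ if $\hat s_n^2=0$.

*Remark* 2. Formula (3.1) is the usual empirical covariance. The one printed in [7] has the lag $(|j_1|,\dots,|j_d|)$ in place of $j$. This makes no difference when $d=1$, but must be read as a misprint when $d\ge2$. Indeed, for $d=2$ and $X_k=\varepsilon_k+\varepsilon_{k+(1,-1)}$, we have $\sigma^2=4$, whereas the printed formula gives $\hat s_n^2=2+O_P(q^2/n)$. For $q=o(\sqrt n)$ the null limit would then be wrong by a factor 2.

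### 3.2. Consistency of the test

**Proposition 1.** *Assume that $q\to\infty$ and $q/n\to0$.*

*(i) Under* **H0**, *and even without* **SM3**, $M_n\xrightarrow{\mathcal L}\Phi(B)$.

*(ii) Under* **H1**, $M_n\xrightarrow{P}\infty$.

The test thus rejects **H0** when $M_n$ exceeds an upper quantile of $\Phi(B)$, and its power tends to 1.

*Proof.* Adding a constant to $X$ changes neither $V_n$ nor $\hat s_n^2$, so we assume $EX_0=0$ from now on. Under **H1**, let $a_n=n^\gamma L(n)$. Under **H0**, let $a_n=\sigma n^{d/2}$ and $Y=B$. In both cases $y_n=S(A_n(\cdot))/a_n$ converges in law to $Y$.

If $t$ is uniform on $(0,1]^d$, then $j=(\lceil nt_i\rceil)_{i\le d}$ is uniform on $A_n$. So $V_n/a_n^2=\Phi_n(y_n)$, where $\Phi_n(y_n)$ is the variance with respect to $t$ of
$$y_n\Big(\frac{j-\mathbf 1}{n-1}\Big)-\frac{j_1\cdots j_d}{n^d}\,y_n(\mathbf 1).$$
Along any deterministic sequence $y_n\to y$ in $\mathcal D$, this expression is uniformly bounded and tends to $y^0(t)$ for almost every $t$, so that $\Phi_n(y_n)\to\Phi(y)$. This is the hypothesis of the extended continuous mapping theorem ([3], Theorem 5.5), which gives
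$$\frac{n^d\hat s_n^2}{a_n^2}\,M_n=\frac{V_n}{a_n^2}\xrightarrow{\mathcal L}\Phi(Y).$$
Both assertions now follow from Lemma 1 below, using Slutsky's lemma for (i) and $\Phi(Y)>0$ for (ii). $\square$

**Lemma 1.** *Assume that $q\to\infty$ and $q/n\to0$.*

*(i) Under* **SM1** *and* **SM2**, $\hat s_n^2\xrightarrow{P}\sigma^2$.

*(ii) Under* **LM2**, $n^d\hat s_n^2/a_n^2\xrightarrow{P}0$.

*Proof of Lemma 1.* Consider the blocks $W_m=(m+A_q)\cap A_n$, $m\in\mathbb Z^d$. Two sites $k,l\in A_n$ lie together in $W_m$ for exactly $q^d\omega_{q,k-l}$ values of $m$. Hence
$$\hat s_n^2=(nq)^{-d}\sum_m\big(S(W_m)-|W_m|\,\overline X_n\big)^2 .$$
Let $u_n=(nq)^{-d}\sum_m S(W_m)^2$. Since $|W_m|\le q^d$ and $\sum_m|W_m|=(nq)^d$, the triangle inequality in $\ell^2$ gives
$$|\hat s_n-\sqrt{u_n}|\le q^{d/2}|\overline X_n|=(q/n)^{d/2}\,\frac{|S(A_n)|}{n^{d/2}}=o_P\Big(\frac{a_n}{n^{d/2}}\Big),$$
because $ES(A_n)^2=O(a_n^2)$ in both cases. It is thus enough to prove the lemma with $u_n$ in place of $\hat s_n^2$.

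*(i)* By the same count and dominated convergence,
$$Eu_n=\sum_j\omega_{q,j}\,\omega_{n,j}\,r(j)\to\sigma^2 .$$
As $E|u_n-\sigma^2|=Eu_n-\sigma^2+2E(\sigma^2-u_n)_+$, it remains to show that $E(\sigma^2-u_n)_+\to0$.

Fix $K\ge1$, let $e=(1,0,\dots,0)$, and average over a row of $K$ adjacent cubes:
$$G_m=\frac1{Kq^d}\sum_{l=0}^{K-1}S(m+lqe+A_q)^2 .$$
For $m\in I=\{0,\dots,n-Kq\}^d$, these cubes are contained in $A_n$, and each cube belongs to at most $K$ rows. Therefore $u_n\ge n^{-d}\sum_{m\in I}G_m$. By stationarity all the $G_m$ have the same law, so
$$E(\sigma^2-u_n)_+\le\sigma^2\Big(1-\frac{|I|}{n^d}\Big)+E(\sigma^2-G_0)_+ .\tag{3.2}$$
The first term tends to 0 because $q/n\to0$.

For $1\le l\le K$, the union of the first $l$ cubes in $G_0$ is exactly $A_{Kq}(l/K,1/K,\dots,1/K)$. By **SM2**, applied with sample size $Kq$, the sums over the $K$ cubes, divided by $\sigma q^{d/2}$, converge jointly to independent standard Gaussian variables. Thus $G_0\xrightarrow{\mathcal L}\sigma^2\chi^2_K/K$. The function $x\mapsto(\sigma^2-x)_+$ is bounded and continuous on $[0,\infty)$, so (3.2) yields
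$$\limsup_n E(\sigma^2-u_n)_+\le\sigma^2E(1-\chi_K^2/K)_+\le\sigma^2\sqrt{2/K}.$$
Letting $K\to\infty$ proves (i).

*(ii)* At most $(2n)^d$ of the $W_m$ are nonempty, and each of these is a box with sides at most $q$. By Lemma 2 below and **LM2**,
$$Eu_n\le Cq^{-d}\max_{p\le dq+1}a_p^2=O(a_q^2/q^d)=o(a_n^2/n^d).$$
The last two steps use the uniform convergence theorem ([4], Theorem 1.5.2): if $b_n>0$ is regularly varying with index $\rho>0$, then $b_p/b_n-(p/n)^\rho\to0$ uniformly in $1\le p\le cn$, for every fixed $c$. We apply it first to $a_n^2$, then to $a_n^2/n^d$, whose index is $2\gamma-d>0$. Markov's inequality proves (ii). $\square$

It remains to justify the passage from cubes, which are all that **LM2** controls, to the boxes cut off by the boundary of $A_n$. At the corresponding point, [7] bounds the variance over a box by a constant times its volume, a bound that fails under **H1**. The following substitute is immediate when $d=1$ or $r\ge0$.

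**Lemma 2.** *There is a constant $C_d$, depending only on $d$, such that for every box $R\subset\mathbb Z^d$ with sides $k_1,\dots,k_d\le q$,*
$$\operatorname{Var}S(R)\le C_d\max_{1\le p\le dq+1}\operatorname{Var}S(A_p).$$

*Proof of Lemma 2.* Let $F$ be the spectral measure of $X$ on the torus $|z_1|=\dots=|z_d|=1$. For a point $z$ of the torus, put $N_i(p)=|1+z_i+\dots+z_i^{p-1}|$, with $N_i(0)=0$. Then
$$\operatorname{Var}S(R)=\int\prod_{i=1}^dN_i(k_i)^2\,dF,\qquad N_i(1)=1,\qquad N_i(|p\pm p'|)\le N_i(p)+N_i(p').$$

Take a set $J$ of $d+1$ positive integers such that the difference of any two divides both, and let $Q$ be their product. Such sets were used by Heath-Brown (1984, [6]). To build one, start from $\{1\}$ and repeat $d$ times the operation $J\mapsto\{Q\}\cup(Q+J)$, with $Q$ the current product.

Fix $z$. We claim that, for all integers $p,h\ge0$, some $j\in J$ satisfies
$$\max\{N_i(p),N_i(Qh)\}\le3Q\,N_i(p+jh)\qquad\text{for all }i\le d.\tag{3.3}$$
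Indeed, let $j_i$ minimize $j\mapsto N_i(p+jh)$ on $J$, and choose $j\in J\setminus\{j_1,\dots,j_d\}$. Then $N_i(|j-j_i|h)\le2N_i(p+jh)$. Since $j-j_i$ divides $j$ and $Q$, both $N_i(jh)$ and $N_i(Qh)$ are at most $2QN_i(p+jh)$. Together with $N_i(p)\le N_i(p+jh)+N_i(jh)$, this gives (3.3).

Let $h_i=\lfloor k_i/Q\rfloor$. Start from $p=1$ and apply (3.3) with $h=h_1,\dots,h_d$ in turn, each time replacing $p$ by $p+jh$. We reach some $p\in H:=1+h_1J+\dots+h_dJ$ such that $N_i(1)=1$ and $N_i(Qh_i)$ are both at most $(3Q)^dN_i(p)$. Consequently
$$N_i(k_i)\le N_i(Qh_i)+Q-1\le Q(3Q)^dN_i(p)\qquad\text{for all }i\le d.$$
The set $H$ does not depend on $z$, lies in $[1,dq+1]$, and has at most $(d+1)^d$ elements. On the whole torus we thus have
$$\prod_iN_i(k_i)^2\le \big(Q(3Q)^d\big)^{2d}\sum_{p\in H}\prod_iN_i(p)^2,$$
and integration with respect to $F$ proves the lemma. $\square$

*Remark* 3. Strict stationarity was used only in (3.2). If **H0** is understood to require stationarity only up to moments of order four, that step can be replaced by the following use of **SM3**. The covariance of $S(W_m)^2$ and $S(W_{m'})^2$ is the sum, over $k,l\in W_m$ and $k',l'\in W_{m'}$, of
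$$2r(k'-k)\,r(l'-l)+c_4(l-k,k'-k,l'-k).$$
These terms are absolutely summable in $(k',l')$, uniformly in $(k,l)$, and each pair $(k',l')$ lies in at most $q^d$ blocks. Hence
$$\operatorname{Var}u_n\le C(nq)^{-2d}q^d\sum_m|W_m|^2\le C(q/n)^d\to0 .$$
So the result of [7] holds under this reading as well.
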